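# Talk Rarely, Learn Optimally: The Round Complexity of Stochastic Convex Optimization with Smooth Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Large learning problems are solved on many machines, and synchronization is often the main cost. With a generic stochastic gradient oracle, reaching the optimal error for $N$ samples takes about $N^{1/4}$ communication rounds. We determine, up to logarithmic factors, how many rounds $M$ machines need when the convex objective is an expectation over smooth, possibly non-convex, losses. **First**, if the running time must improve linearly with $M$, then $\tilde\Theta(M^{1/3})$ rounds are necessary and sufficient, whatever the sample size. **Second**, if local computation is free, then $\tilde\Theta(M^{1/4})$ rounds are necessary and sufficient. The second lower bound holds for arbitrary protocols on i.i.d. data with polynomially long messages. One single-pass algorithm attains both upper bounds. It has no logarithmic or dimension factors, it sends at most two vectors per machine in each round, and its learning rate does not depend on the gradient variance. The lower bounds rest on a family of losses that hides a convex chain along a weakly biased path in a tree.

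## 1 Introduction

Stochastic Convex Optimization (SCO) is the standard framework for studying how well a model can be trained from $N$ samples. On one machine, the optimal error is of order $1/\sqrt N$ and one pass over the data attains it. On $M$ machines we would like the same error, ideally $M$ times faster, and with as few synchronizations as possible.

For a generic oracle with bounded variance, Woodworth et al. (2021) gave a discouraging answer. Suppose that each machine makes $K$ oracle calls in each of $R$ rounds. Then, up to a $\log^2M$ factor, nothing beats the better of accelerated minibatch SGD and accelerated SGD on a single machine. A linear speedup therefore needs about $N^{1/4}$ rounds. Those authors point to the structure of statistical learning problems, and to stronger oracles, as ways around this barrier.

**Focusing on Smooth Samples:** We study objectives that are an Expectation Over Smooth losses (SCO-EOS), where a sample can be evaluated at more than one point. In this setting Dahan and Levy (2025) built the $\mu^2$ estimator, whose squared error decays like $1/t$. Dahan et al. (2026) then used it in Local MixVR to break the dependence of the number of rounds on $N$. The remaining question is the best possible dependence on $M$. We answer it.

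**Contributions.** Let $L$ be the smoothness, $\sigma^2$ the gradient variance, $\sigma_L^2$ the smoothness variance and $D$ the diameter. For this summary assume $\sigma\ge\sigma_LD$.

- **With limited time:** If each machine makes $K$ calls per round, the min-max error is
$$
\frac{LD^2}{K^2R^2}+\frac{\sigma_LD^2}{\sqrt K\,R^2}+\frac{\sigma D}{\sqrt{MKR}},
$$
up to constants and a $\log^2M$ factor in the middle term. A linear speedup thus takes $\tilde\Theta(M^{1/3})$ rounds. The lower bound covers all randomized algorithms, even those that reuse and share samples.

- **With limited data:** If each machine holds $n$ samples, every protocol has error
$$
\tilde\Omega\left(\frac{\sigma_LD^2}{\sqrt n\,R^2}+\frac{\sigma D}{\sqrt{Mn}}\right).
$$
Here the machines know their losses completely, compute without restriction, and send polynomially many bits. Our algorithm matches this bound whenever $L\le\sigma_Ln^{3/2}$. The centralized error thus takes $\tilde\Theta(M^{1/4})$ rounds.

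The main difficulty in the lower bounds is that *every* sample must be smooth. The usual construction reveals the next useful direction with probability $1/K$. This makes the rare informative sample $K$ times less smooth than the objective, and so it gives only $1/(KR^2)$. In our construction every sample shows the next direction, together with a decoy that is hard to tell apart from it.

**Related Work:** Woodworth et al. (2018) formalized oracle models for parallel optimization and observed that repeated queries to a sample help. With *convex* samples, faster rates than ours are possible through distributed variance reduction (Lee et al., 2017; Wang et al., 2017). Under interpolation, Novoselov et al. (2026) obtain min-max rates with a term of order $1/(KR^2)$. For sequential optimization of convex sums of non-convex functions, see Allen-Zhu (2018) and Zhou and Gu (2019).

For machines with fixed datasets, DiSCO (Zhang and Xiao, 2015) uses $\tilde O(M^{1/4})$ rounds on quadratics. This approach, and its successors such as Kovalev et al. (2022), needs the local Hessians to be uniformly similar. For general losses, establishing this costs powers of the dimension, which our upper bound avoids. Arjevani and Shamir (2015) proved multi-round lower bounds for adversarially chosen local functions and a restricted class of algorithms. They asked about i.i.d. data and about removing the restriction. Lee et al. (2017) treat randomly distributed data, again for a restricted class. Theorem 5.2 addresses both questions for SCO-EOS.

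Our algorithm combines the $\mu^2$ estimator with anchored gradients (Johnson and Zhang, 2013; Frostig et al., 2015), accelerated stochastic approximation (Lan, 2012; Xiao, 2010) and gradient sliding (Lan, 2016). Rotating the machine that takes local steps follows Lee et al. (2017).

Our hard instance uses the flattened chain of Woodworth and Srebro (2016), the planted path of Arias-Castro et al. (2008), and exponentially many almost orthogonal directions as in Feldman (2016). Peng et al. (2026) used weakly biased signs to preserve individual smoothness in sequential lower bounds for non-convex objectives. Our communication argument is related to pointer chasing (Nisan and Wigderson, 1993) and to the hide-and-seek problem of Shamir (2014).

## 2 Setting

We minimize a convex function $f(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over a compact convex set $\mathcal X\subset\mathbb R^d$. The individual losses need not be convex. The *error* of an output $\hat x\in\mathcal X$ is $\mathbb Ef(\hat x)-f(x^*)$, where $x^*$ is a minimizer over $\mathcal X$.

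**Assumptions.** We use the assumptions of Dahan and Levy (2025). The following hold for all $x,y\in\mathcal X$.

**Bounded Diameter:** $\|x-y\|\le D$.

**Bounded Variance:** $\mathbb E\|\nabla f(x;z)-\nabla f(x)\|^2\le\sigma^2$.

**Smooth Samples:** $\|\nabla f(x;z)-\nabla f(y;z)\|\le L\|x-y\|$ for every $z$.

**Bounded Smoothness Variance:** For some $\sigma_L\in[0,L]$,
$$
\mathbb E\|(\nabla f(x;z)-\nabla f(x))-(\nabla f(y;z)-\nabla f(y))\|^2\le\sigma_L^2\|x-y\|^2 .
$$

We consider two models. Each has $M\ge2$ machines, $R$ rounds and shared randomness.

**Model I (limited time).** There is a common infinite pool of i.i.d. samples. A *call* names one sample and two points of $\mathcal X$, and returns the values and gradients of that loss at both points. Each machine makes $K$ calls per round. A call may depend on everything from earlier rounds, and on that machine's earlier calls in the current round. The output may depend on all calls. We set $N=MKR$.

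**Model II (limited data).** Each machine holds $n$ i.i.d. losses and knows them completely. In each round, all machines simultaneously broadcast $B$ bits each. A message is an arbitrary function of the sender's data and of earlier rounds. The output is a function of the transcript. We set $N=Mn$.

**Notation:** We write $\Pi$ for the projection onto $\mathcal X$, and
$$
H_k=\frac{k(k+1)}2,\qquad \tilde\sigma^2=32D^2\sigma_L^2+2\sigma^2,\qquad s=\min\{\sigma_L,\sigma/D\}.
$$
If $\sigma\ge\sigma_LD$, then $s=\sigma_L$ and $\tilde\sigma=\Theta(\sigma)$. The letters $c,C$ denote positive universal constants.

## 3 Variance Reduction Mechanisms

### 3.1 Mechanism I: Double Momentum

The $\mu^2$ estimator applies corrected momentum (Cutkosky and Orabona, 2019) at averaged query points (Cutkosky, 2019). These points move by only $O(D/t)$ in step $t$. The correction that carries old gradients to the new point therefore has small variance, and the estimate benefits from all past samples. We use this mechanism *across* rounds, with samples from all machines.

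### 3.2 Mechanism II: Anchored Gradients

Given an estimate $d$ of $\nabla f(y)$, a machine can estimate the gradient at another point $x$ by
$$
d+\nabla f(x;z)-\nabla f(y;z).
$$
The new noise has variance at most $\sigma_L^2\|x-y\|^2$. A quadratic penalty around the anchor $y$ can absorb such noise. With $K$ samples, a penalty of strength $\sigma_L/\sqrt K$ suffices. We use this mechanism *within* a round.

## 4 Our Approach: $\mu^2$-Slide

The algorithm alternates between two kinds of rounds. In a global round, the machines update the gradient estimate at an anchor. In a local round, one machine takes $K$ accelerated steps around that anchor.

> **Algorithm 1: $\mu^2$-Slide**
>
> **Input:** iterations $T$, batch size $b$, local steps $K$, learning rate $\eta$, and $x_0=w_0\in\mathcal X$.
>
> **For** $t=1,\dots,T$:
>
> 1. **Anchor.** Set $\tau_t=\frac2{t+1}$, $\;p_t(v)=(1-\tau_t)x_{t-1}+\tau_tv$, and $y_t=p_t(w_{t-1})$.
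>
> 2. **Global round.** The machines jointly process $b$ fresh samples. Let $\hat f_t$ be their average loss. Set $d_1=\nabla\hat f_1(y_1)$, and for $t\ge2$ set
> $$d_t=\nabla\hat f_t(y_t)+\left(1-\tfrac1t\right)\big(d_{t-1}-\nabla\hat f_t(y_{t-1})\big).$$
>
> 3. **Local round.** One machine sets $v_0=\bar v_0=w_{t-1}$. For $k=1,\dots,K$ it takes a fresh sample $z_k$ and computes
> $$q_k=\frac{H_{k-1}\bar v_{k-1}+kv_{k-1}}{H_k},\qquad g_k=\frac{d_t+\nabla f(p_t(q_k);z_k)-\nabla f(y_t;z_k)}{\tau_t},$$
> $$v_k=\Pi\Big(v_0-\frac{\eta}{H_K+H_k}\sum_{j\le k}jg_j\Big),\qquad \bar v_k=\frac{H_{k-1}\bar v_{k-1}+kv_k}{H_k}.$$
> It broadcasts $w_t=v_K$ and $x_t=p_t(\bar v_K)$.
>
> **Output:** $x_T$.

**Theorem 4.1 ($\mu^2$-Slide Guarantees).** *Let*
$$
0<\eta\le\eta^{\max}:=\min\left\{\frac{K^2}{8L},\frac{\sqrt K}{3\sigma_L}\right\}.
$$
*Then for every $T\ge1$,*
$$
\mathbb Ef(x_T)-f(x^*)\le\frac{4D^2}{\eta T^2}+\frac{4\tilde\sigma D}{\sqrt{bT}}.
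$$

The proof is in Appendix A.

**Stability of $\mu^2$-Slide.** The value $\eta^{\max}$ does not depend on $\sigma$, $D$, $M$ or $T$. Every learning rate with $D\sqrt b/(\tilde\sigma T^{3/2})\le\eta\le\eta^{\max}$ gives error $O(\tilde\sigma D/\sqrt{bT})$. For $b=K=1$ we recover the accelerated rate of Dahan and Levy (2025).

### 4.1 Guarantees in the Two Models

**Model I.** For $R\ge2$, take $T=\lfloor R/2\rfloor$, $b=MK$ and $\eta=\eta^{\max}$. The error is at most
$$
C\left(\frac{LD^2}{K^2R^2}+\frac{\sigma_LD^2}{\sqrt K\,R^2}+\frac{\tilde\sigma D}{\sqrt{MKR}}\right).\tag{1}
$$

**Model II.** Let $n\ge2$ and $2\le R\le2M$, and take $T=\lfloor R/2\rfloor$. Each machine reserves $K=\lfloor n/2\rfloor$ samples, and machine $t$ spends its reserve on the $t$-th local round. The remaining samples supply $T$ batches of size $b=\lfloor Mn/(2T)\rfloor$. With $\eta=\eta^{\max}$, the error is at most
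$$
C\left(\frac{LD^2}{n^2R^2}+\frac{\sigma_LD^2}{\sqrt n\,R^2}+\frac{\tilde\sigma D}{\sqrt{Mn}}\right).\tag{2}
$$
Each message contains at most two vectors. When the sample gradients are bounded, logarithmically many bits per coordinate suffice (Appendix A.2).

## 5 Matching Lower Bounds

**Theorem 5.1 (Limited Time).** *For all parameter values and every randomized algorithm in Model I, there is an instance satisfying the assumptions of Section 2 on which the error is at least*
$$
c\left(\frac{LD^2}{K^2R^2}+\frac{sD^2}{\sqrt K\,R^2\log^2M}+\frac{\sigma D}{\sqrt{MKR}}\right).
$$

**Theorem 5.2 (Limited Data).** *For all parameter values and every randomized protocol in Model II, there is an instance satisfying the assumptions of Section 2 on which the error is at least*
$$
c\left(\frac{sD^2}{\sqrt n\,R^2\log^2(MRB)}+\frac{\sigma D}{\sqrt{Mn}}\right).
$$
*The instance has bounded sample gradients and dimension $O\big((R\log(MRB))^7\big)$.*

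The dimension grows only polylogarithmically with $B$. Theorem 5.2 therefore also covers protocols that exchange Hessians, or any other messages of length polynomial in $M$, $n$ and $d$.

Comparing (1), (2) and the two theorems with the target $1/\sqrt N$ gives the round complexity.

**Corollary 5.3.** *Fix positive $L,\sigma_L,\sigma,D$, and consider the target error $O(1/\sqrt N)$.*

1. *In Model I, $O(M^{1/3})$ rounds suffice and $\Omega(M^{1/3}/\log^{4/3}M)$ rounds are necessary, for every $K$.*
2. *In Model II, $O(M^{1/4})$ rounds of two-vector messages suffice and $\Omega(M^{1/4}/\log(MB))$ rounds are necessary, for every $n\ge2$.*

**Comment:** Let $\epsilon$ be the first term of Theorem 5.2. Add $\frac\mu2\|x\|^2$, with $\mu=4\epsilon/D^2$, to the losses of Appendix B. This changes errors by at most $\epsilon/2$. Hence reaching error below $\mu D^2/8$ on $\mu$-strongly convex objectives takes $\tilde\Omega\big(\sqrt{s/(\mu\sqrt n)}\big)$ rounds. This is the polynomial dependence of Arjevani and Shamir (2015) at Hessian similarity $s/\sqrt n$, now for i.i.d. data and arbitrary protocols.

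### 5.1 Proof Sketch of Theorems 5.1 and 5.2

We assign a direction to each vertex of a binary tree, and a convex hinge to each edge. A sample adds all the hinges with independent random signs. The signs are fair, except along one hidden path, where they have bias $\delta$. In expectation only that path survives, so the objective is a convex chain. The tree has bounded degree, so each sample is only $O(1/\delta)$ times less smooth than this chain.

Take $\delta=1/(2\sqrt K)$. Then $K$ samples carry less than one bit about each fork, and a machine's uncertainty grows exponentially as it goes down the tree. After logarithmically many levels it has too many candidates to explore them, or to report on them. So each round advances by only logarithmically many levels. A chain of length $\tilde O(R)$ and curvature $\delta s$ is then left unfinished, which costs $\tilde\Omega(\delta sD^2/R^2)$.

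Appendix B gives the construction. Appendices C and D prove the limit on progress in the two models.

## 6 Conclusion

For SCO-EOS, the number of rounds needed for the optimal statistical error is governed by the number of machines. It is about $M^{1/3}$ with a linear speedup, and about $M^{1/4}$ with unlimited local time. Two gaps remain. The lower bounds lose logarithmic factors. Also, when $\sigma\ll\sigma_LD$, our bounds do not match in their dependence on $\sigma$ and $\sigma_L$.

## A Proof of Theorem 4.1

**Part I: $\mu^2$ Guarantees.** This part follows the argument of Dahan and Levy (2025). Let $\varepsilon_t=d_t-\nabla f(y_t)$ and $\zeta_t=\nabla\hat f_t-\nabla f$. For $t\ge2$,
$$
\|y_t-y_{t-1}\|\le\|y_t-x_{t-1}\|+\|x_{t-1}-y_{t-1}\|\le(\tau_t+\tau_{t-1})D\le4D/t .
$$
The update of $d_t$ gives
$$
t\varepsilon_t-(t-1)\varepsilon_{t-1}=\zeta_t(y_t)+(t-1)\big(\zeta_t(y_t)-\zeta_t(y_{t-1})\big).
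$$
Both anchors are fixed before batch $t$ is drawn. The right side is therefore a martingale difference, with second moment at most $(2\sigma^2+32\sigma_L^2D^2)/b$. Summing over $t$ gives
$$
\mathbb E\|\varepsilon_t\|^2\le\frac{\tilde\sigma^2}{bt}.\tag{3}
$$

**Part II: Local Guarantees.** The next lemma shows that the anchored noise leaves no residual error term.

**Lemma A.1.** *Let $h$ be convex and $L$-smooth on $\mathcal X$, and let $\eta\le\eta^{\max}$. Run the recursion for $q_k,v_k,\bar v_k$ from a fixed $v_0\in\mathcal X$. Suppose that, given the past, $g_k$ has mean $\nabla h(q_k)$ and variance at most $\sigma_L^2\|q_k-v_0\|^2$. Then for every fixed $u\in\mathcal X$,*
$$
\mathbb Eh(\bar v_K)-h(u)\le\frac1\eta\left(\|u-v_0\|^2-\mathbb E\|u-v_K\|^2\right).
$$

Condition on everything before the $t$-th local round, and set
$$
h(v)=\frac{f(p_t(v))+\varepsilon_t\cdot p_t(v)}{\tau_t^2}.
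$$
This function is convex and $L$-smooth, and $g_k$ has conditional mean $\nabla h(q_k)$. Since $p_t(q_k)-y_t=\tau_t(q_k-v_0)$, the variance condition also holds.

**Part III: Combining Guarantees.** Let $\Delta_t=\mathbb Ef(x_t)-f(x^*)$ and $r_t=\mathbb E\|w_t-x^*\|^2$. By convexity, $f(p_t(x^*))\le(1-\tau_t)f(x_{t-1})+\tau_tf(x^*)$. Lemma A.1 with $u=x^*$ therefore gives
$$
\Delta_t\le(1-\tau_t)\Delta_{t-1}+\frac{\tau_t^2}\eta(r_{t-1}-r_t)+\tau_tD\,\mathbb E\|\varepsilon_t\|.\tag{4}
$$
We have $\tau_1=1$ and $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$. Divide (4) by $\tau_t^2$, sum over $t$, and apply (3):
$$
\frac{\Delta_T}{\tau_T^2}\le\frac{D^2}\eta+\frac{\tilde\sigma D}{\sqrt b}\sum_{t=1}^T\frac{t+1}{2\sqrt t}\le\frac{D^2}\eta+\frac{\tilde\sigma DT^{3/2}}{\sqrt b}.
$$
The theorem follows from $\tau_T^2\le4/T^2$. ∎

### A.1 Proof of Lemma A.1

Let $\beta_k=(H_K+H_k)/\eta$ and $a_k=\|v_k-v_0\|^2$. The point $v_k$ minimizes over $\mathcal X$ the $\beta_k$-strongly convex function
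$$
\Psi_k(v)=\sum_{j\le k}jg_j\cdot v+\frac{\beta_k}2\|v-v_0\|^2 .
$$
Since $\beta_k-\beta_{k-1}=k/\eta$ and $\beta_{k-1}\ge\beta_0$,
$$
\Psi_k(v_k)\ge\Psi_{k-1}(v_{k-1})+\frac{\beta_0}2\|v_k-v_{k-1}\|^2+kg_k\cdot v_k+\frac{ka_k}{2\eta}.
$$
Also, $\Psi_K(u)\ge\Psi_K(v_K)+\frac{\beta_K}2\|u-v_K\|^2$. Adding these inequalities gives
$$
\sum_kkg_k\cdot(v_k-u)\le\frac{H_K}\eta\left(\|u-v_0\|^2-\|u-v_K\|^2\right)-\frac{\beta_0}2\sum_k\|v_k-v_{k-1}\|^2-\frac1{2\eta}\sum_kka_k.\tag{5}
$$

Next, $\bar v_k-q_k=\frac k{H_k}(v_k-v_{k-1})$ and $k^2\le2H_k$. Smoothness and convexity at $q_k$ yield
$$
H_kh(\bar v_k)\le H_{k-1}h(\bar v_{k-1})+kh(u)+k\nabla h(q_k)\cdot(v_k-u)+L\|v_k-v_{k-1}\|^2.\tag{6}
$$
Let $\xi_k=g_k-\nabla h(q_k)$. By Young's inequality,
$$
-k\xi_k\cdot(v_k-u)\le-k\xi_k\cdot(v_{k-1}-u)+\frac{k^2\|\xi_k\|^2}{\beta_0}+\frac{\beta_0}4\|v_k-v_{k-1}\|^2,
$$
and the first term on the right has mean zero. The bound on $\eta$ gives $\beta_0\ge4L$. Summing (6) and using (5), we obtain
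$$
H_K\big(\mathbb Eh(\bar v_K)-h(u)\big)\le\frac{H_K}\eta\left(\|u-v_0\|^2-\mathbb E\|u-v_K\|^2\right)+\mathbb E\left[\frac{\sigma_L^2}{\beta_0}\sum_kk^2\|q_k-v_0\|^2-\frac1{2\eta}\sum_kka_k\right].
$$

It remains to show that the bracket is non-positive. We have $q_k=\big(\sum_{j<k}jv_j+kv_{k-1}\big)/H_k$ and $a_0=0$. Jensen's inequality gives
$$
\sum_kk^2\|q_k-v_0\|^2\le2\sum_{j=1}^{K-1}\big(j(K-j)+j+1\big)a_j\le2(K+1)\sum_jja_j .
$$
Finally, $2(K+1)\sigma_L^2/\beta_0=4\eta\sigma_L^2/K\le4/(9\eta)<1/(2\eta)$. ∎

### A.2 Finite Precision

Suppose that $\|\nabla f(x;z)\|\le G$ on $\mathcal X$ and that $\sigma>0$. In a global round, let each machine report its average of $\nabla f(y_t;z)-(1-1/t)\nabla f(y_{t-1};z)$ to accuracy $\rho G$. In a local round, report $x_t$ and $w_t$ to accuracy $\rho D$, and let everyone project the reported points onto $\mathcal X$.

Part II applies to any $d_t$ and any starting points in $\mathcal X$. The rounding adds at most $\rho D$ to the bound on $\|y_t-y_{t-1}\|$. It adds a term of norm at most $T\rho G$ to $\varepsilon_t$, and $O(\rho(GD+D^2/\eta))$ to the right side of (4). So (2) is preserved with $1/\rho$ polynomial in $M$, $n$ and $1+(G+LD)/\sigma$. This requires $B=O(d\log(d/\rho))$ bits.

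## B The Hard Instance

We may assume $s>0$, since otherwise the terms involving $s$ vanish. The construction has two integer parameters, $m$ and $k$. We take $k=K$ in Model I and $k=n$ in Model II. Set
$$
P=m(R+1),\qquad\Lambda=2048P^3,\qquad\delta=\frac1{2\sqrt k},\qquad\kappa=\frac{\delta sD^2}{768P}.
$$
Let $\mathcal X$ be the ball of radius $D/2$ around the origin.

**The tree.** The vertices are the binary strings of length at most $P$. The root is $\emptyset$, and the parent of $a$ is $a^-$. We identify a non-root vertex $a$ with the edge $(a^-,a)$.

Fix unit vectors $e_a\in\mathbb R^d$ with $|e_a\cdot e_{a'}|\le1/\Lambda$ for $a\ne a'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for some $d=O(P\Lambda^2)=O(P^7)$. By Gershgorin's theorem, every set $V$ of at most $\Lambda+1$ vertices satisfies
$$
\sum_{a\in V}(e_a\cdot v)^2\le2\|v\|^2\qquad\text{for all }v\in\mathbb R^d.\tag{7}
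$$

**The losses.** Let $u_a(x)=\frac{4\sqrt P}De_a\cdot x$ and $\psi(t)=\big(\max\{0,t-\frac1{4P}\}\big)^2$. Define the convex hinges
$$
h_\emptyset=\psi(1-u_\emptyset),\qquad h_a=\psi(u_{a^-}-u_a)\quad(a\ne\emptyset).
$$
Draw a leaf $\theta\in\{0,1\}^P$ uniformly, and call the edges on its path from the root *true*. A sample $z$ consists of independent signs $z_a\in\{\pm1\}$, one per edge. Their mean is $\delta$ on true edges and $0$ elsewhere. Set
$$
f(x;z)=\kappa\Big(h_\emptyset(x)+\frac1\delta\sum_{a\ne\emptyset}z_ah_a(x)\Big),\qquad\text{so that}\qquad f(x)=\kappa\Big(h_\emptyset(x)+\sum_{a\text{ true}}h_a(x)\Big).
$$
The objective is convex. The algorithm may know the entire construction except for $\theta$.

We say that $x$ *lights* the vertex $a$ if $|u_a(x)|\ge1/(8P)$. If $x$ lights neither endpoint of an edge, then the hinge of that edge vanishes in a neighborhood of $x$.

**Lemma B.1.** *For every $\theta$, the following hold.*

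1. *Each $x\in\mathcal X$ lights at most $\Lambda/4$ vertices.*
2. *The assumptions of Section 2 are satisfied.*
3. *If $x\in\mathcal X$ does not light $\theta$, then*
$$
f(x)-f(x^*)\ge\frac\kappa{16P}=\frac{sD^2}{24576\sqrt k\,P^2}.
$$

*Proof.* (1) A lit vertex has $(e_a\cdot x)^2\ge D^2/(1024P^3)$. Since $\|x\|\le D/2$, a set of $512P^3+1$ lit vertices would contradict (7).

(2) We first show that $\sum_ac_ah_a$ is $(384PW/D^2)$-smooth on $\mathcal X$ whenever all $|c_a|\le W$.

Fix $x\in\mathcal X$. The hinges that are nonzero at $x$ involve only the root, the lit vertices and their neighbors. These form a set $V$ of at most $\Lambda+1$ vertices, and each vertex appears in at most three hinges. Let $A$ be the sum of the Hessians of the terms $c_ah_a$ that are nonzero at $x$. By (7),
$$
|v^\top Av|\le2W\cdot\frac{16P}{D^2}\cdot6\sum_{a\in V}(e_a\cdot v)^2\le\frac{384PW}{D^2}\|v\|^2 .
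$$
Along any segment in $\mathcal X$, the gradient is continuous and piecewise affine, with slopes given by such matrices $A$. This proves the claim.

Taking $W=\kappa/\delta$ shows that every sample is $s/2$-smooth, and $s\le L$. Taking $W=2\kappa/\delta$ shows that $f(\cdot;z)-f$ is $s$-smooth for every $z$, which gives the smoothness variance bound. The gradient of this difference vanishes at the origin. Its norm on $\mathcal X$ is therefore at most $sD/2\le\sigma$.

(3) The Gram matrix of the $P+1$ vectors on the true path has smallest eigenvalue at least $1/2$. So some point has $u_a=1$ along the whole path and squared norm at most $2(P+1)D^2/(16P)\le D^2/4$. Hence $f(x^*)=0$.

The arguments of the $P+1$ hinges in $f$ sum to $1-u_\theta(x)$. If $x$ does not light $\theta$, this sum is at least $7/8$. The thresholds sum to at most $1/2$. By Cauchy–Schwarz,
$$
f(x)\ge\frac{\kappa(3/8)^2}{P+1}\ge\frac\kappa{16P}.\qquad∎
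$$

**Stages.** Split $\theta$ into blocks $\theta_1,\dots,\theta_{R+1}$ of $m$ bits, and let $\theta^i$ be the prefix formed by the first $i$ blocks. *Stage $i$* consists of the edges at depths $(i-1)m+1,\dots,im$.

The likelihood ratio of a biased sign against a fair sign is $1+\delta z_a$. Its second moment under the fair law is $1+\delta^2$. Our choice of $\delta$ gives
$$
(1+\delta^2)^{mk}\le e^{m/4}.\tag{8}
$$

In each model we show that, averaged over $\theta$, the output fails to light $\theta$ with probability at least $1/2$. Lemma B.1 then bounds the error from below for some $\theta$. By conditioning on the algorithm's randomness, we may assume that it is deterministic.

## C Proof of Theorem 5.1

It suffices to prove each of the three terms separately.

**Part I: Known Terms.** Woodworth et al. (2018, Theorem 1 and its proof) show the following. Consider a randomized first-order algorithm whose longest chain of dependent queries has length $J$. Then some noiseless convex $L$-smooth function, on a ball of diameter $D$ in sufficiently high dimension, forces error $\Omega(LD^2/J^2)$. Here $J=KR$, which gives the first term.

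For the third term, take $f(x;z)=\sigma zx$ on $[-D/2,D/2]$, where $z\in\{\pm1\}$ has mean $\pm1/(4\sqrt N)$. By Pinsker's inequality, $N$ samples leave probability at least $1/3$ of getting the sign of the mean wrong. A wrong sign costs at least $\sigma D/(8\sqrt N)$.

If $R^3\ge M$, the middle term is at most a constant times the third. So assume $R^3<M$, and use Appendix B with $k=K$.

**Part II: A Delayed Oracle.** We strengthen the oracle. A call now reveals the sample's signs on all edges that have an endpoint lit by one of the two query points. These signs determine the original reply. We may draw each sign at the moment it is first revealed.

Define a *delayed oracle* that differs in one respect. A sign first revealed in round $i$ is biased only if its edge is true *and* lies in a stage at most $i$. Otherwise it is fair. Revealed signs never change. Under this oracle, the first $i$ rounds depend on $\theta$ only through $\theta^i$.

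A call in round $i$ is *deep* if it lights $\theta^i$ or one of its descendants. Only deep calls can reveal signs on true edges of stages greater than $i$. Set $\gamma=1/(8MRP)$. Let $\mathcal E$ be the event that both of the following hold:

- every machine makes at most $\gamma K$ deep calls in every round;
- the output does not light $\theta$.

**Part III: $\mathcal E$ Is Likely under the Delayed Oracle.** Fix a machine and a round $i$. Condition on $\theta^{i-1}$ and on the earlier rounds. The block $\theta_i$ is still uniform.

Compare this machine's view with a reference experiment in which the new signs of stage $i$ are also fair. In the reference experiment, its calls are independent of $\theta_i$. By Lemma B.1, each call is deep with probability at most $\Lambda2^{-m}$. By Markov's inequality, the machine exceeds its quota of $\gamma K$ deep calls with probability at most $\Lambda2^{-m}/\gamma$.

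The likelihood ratio of the delayed experiment against the reference is $Z=\prod(1+\delta z_a)$. The product runs over the new signs that this machine sees on true edges of stage $i$. There are at most $mK$ factors. In the reference experiment, the running product of $(1+\delta z_a)^2/(1+\delta^2)$ is a martingale with mean one. So (8) gives $\mathbb EZ^2\le e^{m/4}$.

By Cauchy–Schwarz, the probability of exceeding the quota under the delayed oracle is at most $\big(e^{m/4}2^{-m}\Lambda/\gamma\big)^{1/2}$. The output is independent of $\theta_{R+1}$, so it lights $\theta$ with probability at most $\Lambda2^{-m}$. Hence
$$
\Pr_{\rm delayed}(\mathcal E^c)\le MR\big(e^{m/4}2^{-m}\Lambda/\gamma\big)^{1/2}+\Lambda2^{-m}.
$$
Both $\Lambda$ and $1/\gamma$ are polynomial in $M$, $R$ and $m$, and $e^{1/4}<2$. The right side is therefore at most $1/4$ for $m=\lceil C\log M\rceil$.

**Part IV: Back to the Real Oracle.** Order the calls by round, then by machine, then by step. Stop just before answering a call that exceeds a quota. The event $\mathcal E$ is determined by $\theta$ and this stopped transcript.

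At most $MR\cdot\gamma K\cdot P=K/8$ signs in the stopped transcript are drawn differently by the two oracles. The KL divergence of a fair sign from a biased one is $-\frac12\ln(1-\delta^2)\le\delta^2$. By the chain rule, the divergence between the two laws of the stopped transcript, jointly with $\theta$, is at most $K\delta^2/8=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Thus $\Pr_{\rm real}(\mathcal E)\ge5/8$. Lemma B.1, with $P=O(R\log M)$, gives the middle term. ∎

## D Proof of Theorem 5.2

The statistical term follows from the one-dimensional instance of Appendix C, with $N=Mn$. For the other term we use Appendix B with $k=n$.

Let $Q^i$ be the law of one machine's dataset when only the true edges of stages $1,\dots,i$ are biased. It depends on $\theta$ only through $\theta^i$. The real law is $Q^*=Q^{R+1}$.

**Part I: One Machine.** The next lemma says that a short description of one dataset reveals almost nothing beyond the next stage.

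**Lemma D.1.** *Let $1\le i\le R$ and fix $\theta^{i-1}$. Let $\phi$ be a fixed function of the dataset that takes at most $2^{RB}$ values. Then, averaging over the remaining blocks of $\theta$,*
$$
\mathbb E_\theta\,\mathrm{TV}\big(\phi(Q^*),\phi(Q^i)\big)\le\alpha:=R\sqrt{RB}\;2^{-m/8}.
$$

**Part II: Rectangles.** Consider a transcript of the first $i$ rounds. Let $S_{\nu,i}$ be the set of datasets on which machine $\nu$ would send its recorded messages, given the recorded messages of earlier rounds. For independent datasets, the probability of the transcript is the product over $\nu$ of the probabilities of the sets $S_{\nu,i}$.

We say that machine $\nu$ *leaks* at round $i$ if
$$
Q^*(S_{\nu,i})>(1+1/M)\,Q^i(S_{\nu,i}).
$$
Let $\mathcal G_i$ be the event that no machine leaks at round $i$. The event $\mathcal G_0$ always holds, since $S_{\nu,0}$ is the set of all datasets.

**Part III: Leaks Are Rare.** Fix $i\ge1$ and $\nu$. The following sum runs over transcripts of the first $i-1$ rounds, together with the $i$-th message of machine $\nu$. On $\mathcal G_{i-1}$, replacing $Q^*$ by $Q^{i-1}$ for all the other machines costs a factor of at most $(1+1/M)^M\le e$. Hence
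$$
\Pr(\mathcal G_{i-1},\ \nu\text{ leaks at }i)\le e\,\mathbb E_\theta\sum Q^*(S_{\nu,i})\prod_{\nu'\ne\nu}Q^{i-1}(S_{\nu',i-1})\;\mathbf 1\{\nu\text{ leaks at }i\}.
$$
The expectation on the right is the probability of a leak in a hybrid experiment. There, machine $\nu$ draws its data from $Q^*$ and all the other machines draw from $Q^{i-1}$.

In the hybrid experiment, condition on $\theta^{i-1}$ and on the data of the other machines. The remaining blocks of $\theta$ stay uniform. The first $i$ messages of machine $\nu$ are now a fixed function $\phi$ of its dataset, and $S_{\nu,i}$ is the level set of $\phi$ that contains the dataset.

A leaking level set $S$ satisfies $Q^*(S)\le(M+1)\big(Q^*(S)-Q^i(S)\big)$. So the total $Q^*$-mass of the leaking level sets is at most $(M+1)\,\mathrm{TV}(\phi(Q^*),\phi(Q^i))$. Apply Lemma D.1, and sum over the machine and the round of the first leak:
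$$
\Pr(\mathcal G_R^c)\le eRM(M+1)\alpha .
$$

**Part IV: The Output.** On $\mathcal G_R$, the probability of the full transcript is at most $e$ times its probability when all machines draw from $Q^R$. In the latter experiment, the output is independent of $\theta_{R+1}$. By Lemma B.1, it then lights $\theta$ with probability at most $\Lambda2^{-m}$. Therefore
$$
\Pr(\text{the output lights }\theta)\le eRM(M+1)\alpha+e\Lambda2^{-m}.
$$
This is at most $1/2$ for $m=\lceil C\log(MRB)\rceil$. Lemma B.1 gives the stated error, and $d=O(P^7)$ gives the stated dimension. ∎

### D.1 Proof of Lemma D.1

By the triangle inequality, it suffices to show for each $j\in\{i,\dots,R\}$ that
$$
\mathbb E_\theta\,\mathrm{TV}\big(\phi(Q^{j+1}),\phi(Q^j)\big)\le\sqrt{RB}\;2^{-m/8}.
$$
Fix all blocks except $\theta_j$, and denote the value of that block by $\omega\in\{0,1\}^m$. All expectations over data below are under $Q^{j-1}$, which does not depend on $\omega$.

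Let $U$ be the collection of all signs of the dataset in stages $1,\dots,j$. Let $W_\omega$ be the $mn$ signs on the path from $\theta^{j-1}\omega$ to $\theta^{j-1}\omega\,\theta_{j+1}$. Different values of $\omega$ give disjoint paths. So the variables $W_\omega$ are independent of each other and of $U$.

The likelihood ratios have the form
$$
\frac{dQ^j}{dQ^{j-1}}=Z_\omega(U),\qquad\frac{dQ^{j+1}}{dQ^j}=1+Y_\omega(W_\omega).
$$
Here $\mathbb EY_\omega=0$. By (8), both $\mathbb EZ_\omega^2$ and $\mathbb EY_\omega^2$ are at most $e^{m/4}$. Summing over the values $\ell$ of $\phi$, we have
$$
2\,\mathrm{TV}\big(\phi(Q^{j+1}),\phi(Q^j)\big)\le\mathbb E\Big[Z_\omega\sum_\ell\big|\mathbb E[Y_\omega\mathbf 1\{\phi=\ell\}\mid U]\big|\Big].\tag{9}
$$

Fix a value of $U$. Let $p$ be the conditional joint law of $(W_\omega,\phi)$, and let $q$ be the product of its marginals. Let $I_\omega(U)=\mathrm{KL}(p\|q)$ be the corresponding mutual information. The $W_\omega$ are independent and $\phi$ takes at most $2^{RB}$ values, so
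$$
\sum_\omega I_\omega(U)\le RB.\tag{10}
$$
Since $Y_\omega$ is centered, the inner sum in (9) is at most
$$
\sum|Y_\omega|\,|p-q|\le\Big(\sum Y_\omega^2(\sqrt p+\sqrt q)^2\Big)^{1/2}\Big(\sum(\sqrt p-\sqrt q)^2\Big)^{1/2}\le2e^{m/8}\sqrt{I_\omega(U)}.
$$
The last step uses two facts: $p$ and $q$ have the same $W_\omega$-marginal, and $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

Now average (9) over $\omega$, and apply Cauchy–Schwarz and (10):
$$
\mathbb E_\omega\,\mathrm{TV}\big(\phi(Q^{j+1}),\phi(Q^j)\big)\le e^{m/8}\big(\mathbb E_{\omega,U}Z_\omega^2\big)^{1/2}\big(\mathbb E_{\omega,U}I_\omega(U)\big)^{1/2}\le e^{m/4}2^{-m/2}\sqrt{RB}.
$$
Since $e^{1/4}2^{-1/2}<2^{-1/8}$, the lemma follows. ∎
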